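# The Price of a Decoding-Time Distribution in Stop-Feedback Coding over the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latency of a stop-feedback scheme is random, and its distribution matters as well as its mean. For the Gaussian channel, we determine which limit distributions of the decoding time are compatible with an average blocklength within a constant of the optimum, and the exact price of each one. We assume an expected-energy constraint, noiseless stop feedback after every symbol, a payload of $k\to\infty$ nats, and an error probability between $\exp(-k^{1/20})$ and a constant below one. The distributions of finite price are the convolutions of one Gaussian law, fixed by the channel dispersion, with a law of zero mean and finite variance. Their price is an explicit relative entropy. A distribution without this Gaussian factor costs at least order $\sqrt k$ channel uses. Only the distribution produced by i.i.d. Gaussian codebooks is free. The converse holds for all codebooks and stopping rules.

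## I. Introduction

Hybrid automatic repeat request and related schemes transmit until the receiver acknowledges. Their throughput depends on the mean of the decoding time, and their ability to meet a deadline depends on its distribution. This paper studies how far the two can be controlled together.

Polyanskiy, Poor, and Verdú showed that variable-length stop-feedback (VLSF) codes avoid the square-root penalty of fixed-length codes [1], [2]. For the Gaussian channel with capacity $C$, average blocklength $l$, and fixed error probability $\epsilon$, Truong and Tan [3] (see also [4]) obtained

$$\frac{Cl}{1-\epsilon}-\log l+O(1)\le \log M^*\le \frac{Cl}{1-\epsilon}+O(1).\tag{1}$$

With full feedback, the logarithmic term is known for discrete channels with a finite Burnashev exponent [5], [6], but that converse leaves a logarithmic gap for stop feedback. Probabilistic delay constraints are studied in [7], and codes with few decoding times in [4]. It is observed in [4] that spherical codebooks give the information density a smaller variance than i.i.d. Gaussian codebooks do.

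Papoutsidakis, Piechocki, and Doufexi [8] point out that expansions such as (1) say nothing about the distribution of the decoding time. They give a minimum distance stopping rule for i.i.d. Gaussian codebooks from which this distribution can be simulated, and they conjecture that the ensemble remains a good choice at finite lengths. This raises two questions. Which distributions can other codes produce, and at what cost in average blocklength?

We answer both for a payload of $k=\log M\to\infty$ nats, an expected-energy constraint, and $\exp(-k^{1/20})\le\epsilon\le\bar\epsilon<1$. We identify every limit distribution that costs a bounded number of extra channel uses, and we find that number up to $o(1)$. Since the prices are of constant order, the proof must also close the gap in (1). The ensemble of [8] turns out to give the only distribution of price zero. The narrower distribution of equal-energy codes has a positive price, which is unbounded in the signal-to-noise ratio.

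The achievability proof uses the random coding bound and the stop-at-time-zero device of [2], together with a threshold correction taken from the rule of [8]. The converse uses the principle that good codes have nearly capacity-achieving outputs [9], and the semi-convexity of the logarithm of a Gaussian mixture, which is exploited for another purpose in [10]. Overshoot corrections are classical in sequential analysis [11].

Section II gives the definitions. Section III proves a converse bound for arbitrary codes, and Section IV derives the main theorem. Section V evaluates the price, and Section VI concludes.

## II. Notation and Definitions

Logarithms are natural, $k=\log M$, and limits are taken as $M\to\infty$. We write $\mathbf Y^n=(Y_1,\dots,Y_n)$ and $\mathbb E[X;E]=\mathbb E[X1_E]$. Convolution is denoted by $*$ and relative entropy by $D(\cdot\|\cdot)$. The channel is $Y_i=X_i+Z_i$ with i.i.d. $\mathcal N(0,1)$ noise. For a fixed signal-to-noise ratio $\gamma>0$, let

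$$C=\tfrac12\log(1+\gamma),\quad \alpha=\frac{\gamma}{1+\gamma},\quad V=\alpha-\frac{\alpha^2}2,\quad V'=\frac{1-\alpha^2}2,\quad \bar n=\frac kC .$$

Here $V$ is the channel dispersion.

**Definition 1.** An $(l,M,\epsilon)$ VLSF code consists of common randomness $U$, codewords $\mathbf x_1(U),\dots,\mathbf x_M(U)\in\mathbb R^\infty$, a stopping time $\tau$ of the filtration $\sigma(U,\mathbf Y^n)$, and an estimate $\hat W$ computed from $(U,\mathbf Y^\tau)$. The message $W$ is uniform and independent of $U$, the input is $\mathbf X=\mathbf x_W(U)$, and

$$\mathbb E[\tau]\le l,\qquad \mathbb E\Big[\sum_{i\le\tau}X_i^2\Big]\le\gamma l,\qquad P_e:=P(\hat W\ne W)\le\epsilon .$$

We constrain the energy actually spent, because the limiting power constraint of [8] does not restrict any finite prefix of a codeword. The event $\{\hat W=W\}$ is denoted by $\mathcal C$.

With $z=y-x$ and $\omega(x)=C+\frac{x^2-\gamma}{2(1+\gamma)}$, the information density is

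$$\imath(x;y)=C+\frac{y^2}{2(1+\gamma)}-\frac{z^2}2=\omega(x)+\frac{xz}{1+\gamma}-\frac\alpha2(z^2-1).\tag{2}$$

Let $S_{j,n}=\sum_{i\le n}\imath(x_{ji};Y_i)$ and $S_n=S_{W,n}$. We have $\omega(0)>0$, and the variance of (2) given $x$ is $O(\omega(x))$. Optional stopping therefore gives

$$\mathbb E[S_\tau]=\mathbb E\Big[\sum_{i\le\tau}\omega(X_i)\Big]\le Cl.\tag{3}$$

Under the reference measure $Q$, the variables $U,W,\mathbf Y$ are independent and the $Y_i$ are i.i.d. $\mathcal N(0,1+\gamma)$. The density $dP/dQ$ equals $e^{S_n}$ on $\sigma(U,W,\mathbf Y^n)$, and it equals $L_n=M^{-1}\sum_je^{S_{j,n}}$ on $\sigma(U,\mathbf Y^n)$.

For i.i.d. $\mathcal N(0,\gamma)$ inputs, $S_n$ is a random walk with positive drift whose steps have a density and moments of all orders. We use three standard facts about such walks [12], [13].

- The overshoot over a level $b\ge0$ has a second moment that is bounded in $b$.
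- As $b\to\infty$, the overshoot converges in total variation to a variable $R$.
- If the walk starts at an independent copy of $R$, its overshoot over every level $c\ge0$ has the law of $R$.

Let $\zeta_n=R+S_n$ be this last walk, let $\rho_c=\inf\{n\ge0:\zeta_n>c\}$, and define

$$\kappa=\inf_\sigma\big\{\mathbb E[\zeta_\sigma]+\log\mathbb E[e^{-\zeta_\sigma}]\big\}.\tag{4}$$

The infimum is over finite stopping times $\sigma\ge0$ of the filtration generated by $(R,\mathbf X^\infty,\mathbf Z^n)$ with $\zeta_\sigma$ integrable. Future inputs are included because the decoder knows the codebook. The constant $\kappa$ depends only on $\gamma$, and $0\le\kappa\le\mathbb E[R]+\log\mathbb E[e^{-R}]$.

**Definition 2.** The *excess* of an $(l,M,\epsilon)$ code is $(Cl-\Psi)/(1-\epsilon)$, where

$$\Psi=\begin{cases}(1-\epsilon)(k+\log k+\kappa),&\epsilon\ge1/k,\\ k+\log(1/\epsilon)-1+\kappa,&\epsilon<1/k.\end{cases}$$

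A sequence of codes has *profile* $\mu$ if the law of $\tilde\tau=(C\tau-k)/\sqrt{\bar n}$ given $\mathcal C$ converges weakly to $\mu$. If $\mu=\nu*\mathcal N(0,V)$ for a law $\nu$ with zero mean and finite variance, the *price* of $\mu$ is

$$\Delta(\mu)=D\big(\nu*\mathcal N(0,V')\,\big\|\,\mathcal N(0,\tfrac12)\big).\tag{5}$$

Otherwise $\Delta(\mu)=\infty$.

Finally, let $n_1=\lfloor\sqrt k\rfloor$ and $n_2=\lfloor\bar n-k^{3/4}\rfloor$, and call $(n_1,n_2]$ the *main block*. Let $\mathbf u_j$ be $\mathbf x_j$ with all entries outside this block set to zero. Put $\mathbf e=\mathbf u_W/\|\mathbf u_W\|$ and $g=\langle\mathbf Z,\mathbf e\rangle$. If $\mathbf u_W=0$, then $\mathbf e$ is any fixed unit vector in the block.

## III. General Converse Bound

The following theorem charges a code for any statistic that distinguishes its output from i.i.d. Gaussian noise of variance $1+\gamma$.

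**Theorem 1.** *Fix $A<\infty$. Let $1\le\lambda\le\exp(k^{1/20})$ satisfy $\lambda\ge t:=k+\log\lambda+\kappa$. Let $f$ be a function of the outputs in the main block with $|f|\le A$ and $\mathbb E_Q[e^f]\le1$. Then every VLSF code with $M$ messages satisfies*

$$J:=\mathbb E[S_\tau]+\lambda P_e\ \ge\ t+\mathbb E[f;\mathcal C]-o(1),\tag{6}$$

*where $o(1)$ depends only on $k$, $\gamma$, and $A$.*

We need two lemmas, which are proved in the appendices. Let $N=S_\tau-k1_{\mathcal C}$. For an integer $m$, a *segment* is an interval $(im,(i+1)m]$.

**Lemma 1.** *Let $\lambda\ge k$ and $k^{1/5}\le B\le\sqrt k$, and fix a bounded $F:\mathbb R^m\to\mathbb R$. Call the outcome $(U,W,\mathbf Y)$ regular if $\tau<\infty$ and the following hold.*

1. *$|N|\le B$, $|g|\le\sqrt B$, and $L_n\le e^B$ for all $n\le\tau$.*
2. *On every interval $(n',n]$ with $n\le\tau$, both $|\sum(Y_i^2/(1+\gamma)-1)|$ and $|\sum(Z_i^2-1)|$ are at most $4(\sqrt{(n-n')B}+B)$.*
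3. *On any $r$ consecutive segments that end by time $\tau$, the values of $F$ at the outputs sum to at most $r\mathbb E_Q[F]+2\|F\|_\infty\sqrt{rB}$.*

*Then the outcome is regular with probability $1-O((1+(J-k)^+)/B)$. Moreover, $\mathbb E[(N^-)^2]\le4$.*

By (2), a regular outcome satisfies

$$S_n-S_{n'}=C(n-n')+O\big(\sqrt{(n-n')B}+B\big),\qquad n'\le n\le\tau.\tag{7}$$

Hence $\tau=O(B)$ if the decision is wrong, and $C\tau=k+O(\sqrt{kB})$ if it is correct.

Let $\psi(s)=s+e^{-s}-1\ge0$. For $K>1$, let $\chi=(K-\psi)^+$, which is Lipschitz and supported in $[-K-1,K+1]$. For $\mathbf x\in\mathbb R^m$, define

$$\Phi(\mathbf x)=\int_{\mathbb R}\sup_\sigma\mathbb E\Big[\chi\Big(s+\sum_{i\le\sigma}\imath(x_i;x_i+Z_i)\Big);1\le\sigma\le m\Big]ds,\tag{8}$$

where $\sigma$ ranges over stopping times of the noise.

**Lemma 2.** *Let $\eta>0$.*

*(a) There are $K$, $m$, and a bounded $F$ such that $\Phi(\mathbf x)\le\mathbb E[F(\mathbf x+\mathbf Z^m)]$ for all $\mathbf x$, and $\mathbb E_Q[F]\le Cm(K-\kappa+\eta)$.*

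*(b) There are $c\ge0$, $K$, and a rule $\sigma$ within $\eta$ of the infimum (4) such that $\sigma\le\rho_c$ and $\zeta_\sigma\ge c-K-1$ for every value of $R$.*

*Proof of Theorem 1.* We may assume $J\le t+A$. Fix $\eta>0$, take $K,m,F$ from Lemma 2(a), and set $B=k^{1/5}$. Irregular outcomes then have probability $O(k^{-3/20})$. Write $J-t=\mathbb E[\Gamma]$, where

$$\Gamma=N+(\lambda-t)1_{\mathcal C^c}-(t-k)1_{\mathcal C}.$$

Call an event *negligible* if its probability is $O(k^{-3/40})$. Since $t-k=O(k^{1/20})$ and $\mathbb E[(N^-)^2]\le4$, such an event contributes at least $-o(1)$ to $\mathbb E[\Gamma]$. Define

$$\mathcal G=\{j:|\,\|\mathbf u_j\|^2-\gamma(n_2-n_1)|\le k^{2/3}\},\qquad H=\{\tau>n_1,\ W\in\mathcal G\},$$

and let $p=P(\tau>n_1)$ and $q=Q(\tau>n_1)$. On the main block, $\|\mathbf Y\|^2-\|\mathbf Z\|^2=\|\mathbf u_W\|^2+2g\|\mathbf u_W\|$. Thus a regular correct outcome has $\tau>n_2$ and lies in $H$, while a regular wrong outcome has $\tau\le n_1$.

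*Step 1: the cost of errors.* On $E_0=\mathcal C^c\cap\{\tau\le n_1\}$ we have $\Gamma\ge S_\tau\ge1-e^{-S_\tau}$. A change of measure gives

$$\mathbb E[\Gamma;E_0]\ge P(E_0)-(1-q)=q-p-o(1).\tag{9}$$

Next let $E_1=\mathcal C^c\cap\{\tau\ge n_2,\ W\in\mathcal G\}$ and $\theta=k^{-1/4}$. By (2), for a suitable constant $c_1$ the process $\exp(-\theta S_n+\theta(1-c_1\theta)\sum_{i\le n}\omega(X_i))$ is a supermartingale. On $E_1$ we have $\sum_{i\le\tau}\omega(X_i)\ge k-O(k^{3/4})$. Using $x^+\le e^{\theta x}/\theta$, we obtain $\mathbb E[(k-k^{4/5}-S_\tau)^+;E_1]=o(1)$.

Let $\lambda'=\lambda-2k^{4/5}=(1-o(1))\lambda$ and $\Lambda_n=M^{-1}\sum_{j\in\mathcal G\setminus\{W\}}e^{S_{j,n}}$. Then

$$\mathbb E[\Gamma;E_1]+o(1)\ge\lambda'P(E_1)=\lambda'\,\mathbb E[e^{-N}\Lambda_\tau;\mathcal C,\tau\ge n_2].\tag{10}$$

The equality holds because both sides equal $\lambda'\mathbb E_Q[M^{-1}\sum_{j\in\mathcal G\setminus\{\hat W\}}e^{S_{j,\tau}};n_2\le\tau<\infty]$.

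*Step 2: a maximal inequality.* Let $L^{\mathcal G}_n=M^{-1}\sum_{j\in\mathcal G}e^{S_{j,n}}$, and for $n\ge n_2$ let

$$I_n=\min\Big\{1,\ \min_{n_2\le i\le n}e^{-f}L^{\mathcal G}_i\Big\}.$$

Fix $0<s<1$ and change measure at the first $i\ge n_2$ with $L_i^{\mathcal G}<se^f$. Under $Q$, the statistic $f$ is independent of $\{\tau>n_1\}$. Hence

$$P(H,\ I_\infty<s)\le s\,\mathbb E_Q[e^f;\tau>n_1]\le sq.\tag{11}$$

This bounds a sum that includes the transmitted codeword. The next step removes that codeword from the sum.

*Step 3: shifting the output.* Let $a=k^{1/4}$, and let $\Theta$ be an independent uniform variable on $[1,2]$. For $W\in\mathcal G$, put

$$\delta=\frac{(1+\gamma)a\Theta}{\|\mathbf u_W\|}=O(k^{-1/4}),\qquad \mathbf Y'=\mathbf Y-\delta\mathbf e,\qquad \mathbf Y''=\mathbf Y-\mathbf e.$$

For $W\notin\mathcal G$, put $\mathbf Y'=\mathbf Y''=\mathbf Y$. Primes on $\tau,S,L,\Lambda,I,f$ mean evaluation at these outputs.

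The laws of $(U,W,\mathbf Y',\Theta)$ and $(U,W,\mathbf Y,\Theta)$ differ by $O(k^{-1/4})$ in total variation. The law of $(U,W,\mathbf Y'')$ has a density with bounded second moment relative to that of $(U,W,\mathbf Y)$. By the Cauchy–Schwarz inequality, it is irregular with negligible probability.

Let $\Omega$ be the part of $H$ on which all three outcomes are regular and $I'_\infty\ge1/k$. By these estimates and (11), $H\setminus\Omega$ is negligible. So is the complement of the disjoint union $E_0\cup E_1\cup\Omega$.

For $n\ge n_2$, direct substitution in (2) gives

$$S_n(\mathbf Y-s\mathbf e)=S_n(\mathbf Y)-\frac{s\|\mathbf u_W\|}{1+\gamma}+\alpha sg-\frac{\alpha s^2}2 .$$

On $\Omega$, therefore, $S_n'=S_n-a\Theta+o(1)$ and $S_n''\le S_n-a$.

The three outputs share their first $n_1$ symbols. On $\Omega$ none of them stops by time $n_1$, so each is decoded correctly, after time $n_2$, with information density at least $k-B$. For $n\le\tau$ we have $S_n\le k+\log L_n\le k+B$. Since $a/B\to\infty$, it follows that $\tau'>\tau$ and $\tau''>\tau$. Consequently, on $\Omega$,

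$$\Lambda''_\tau\le L''_\tau\le e^B,\qquad \Lambda'_\tau\ge e^{f'}I'_\tau-e^{B-a+1}=(1-o(1))e^{f'}I'_\tau .$$

Hold the time index $\tau$ fixed. Each $S_{j,\tau}(\mathbf Y-s\mathbf e)+\alpha s^2/2$ is affine in $s$, so $\varphi(s)=\log\Lambda_\tau(\mathbf Y-s\mathbf e)+\alpha s^2/2$ is convex. Thus $(1-\delta)\varphi(0)\ge\varphi(\delta)-\delta\varphi(1)$. Because $\delta B\to0$ and $|f'+\log I'_\tau|=O(\log k)$, we conclude that

$$\log\Lambda_\tau\ge f'+\log I'_\tau-o(1)\quad\text{on }\Omega.\tag{12}$$

Let $\Xi_n=S_n'-k-\log\lambda-f'-\log I_n'$. We use (12), the identity $N+e^{b-N}=b+1+\psi(N-b)$, and the bound $\psi\ge K-\chi$. On $\Omega$, these give

$$\Gamma+\lambda'e^{-N}\Lambda_\tau\ge1+f'+\log I_\tau'+K-\kappa-\chi(\Xi_\tau+a\Theta)-o(1).$$

We have $P(\Omega)=p+o(1)$ and $\mathbb E[f';\Omega]=\mathbb E[f;\mathcal C]+o(1)$. By (11),

$$\mathbb E[\log I_\tau';\Omega]\ge-\int_{1/k}^1\big(sq+O(k^{-1/4})\big)\frac{ds}s\ge-q-o(1).$$

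When (9) and (10) are added, $p$ and $q$ cancel:

$$J-t\ge\mathbb E[f;\mathcal C]+(K-\kappa)P(\Omega)-\mathbb E[\chi(\Xi_\tau+a\Theta);\Omega]-o(1).\tag{13}$$

*Step 4: the overshoot.* The last integrand in (13) is a bounded function of $(U,W,\mathbf Y',\Theta)$. At a cost of $o(1)$, we may assume that $(U,W,\mathbf Y')$ has the true channel law and is independent of $\Theta$, with $\mathbf Y=\mathbf Y'+\delta\mathbf e$. For each value of $\Theta$, the time $\tau$ is then a stopping time of $\mathcal F_n=\sigma(U,W,\mathbf Y'^{\,n})$.

Let $a_1=k^{6/25}$, so that $\sqrt{aB}=o(a_1)$ and $a_1=o(a)$. Let $\varrho\ge n_2$ be the first multiple of $m$ with $S'_\varrho\ge k-2a-a_1$. It is almost surely finite, since $S'_n\to\infty$. On $\Omega$, applying (7) to $\mathbf Y'$ gives

$$C(\tau'-\varrho)=2a+a_1+O(\sqrt{aB}),\qquad C(\tau'-\tau)=a\Theta+O(\sqrt{aB}).$$

Hence $\varrho<\tau\le\varrho+rm\le\tau'$, where $r=\lceil(a+2a_1)/(Cm)\rceil$.

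Consider these $r$ segments. If $I'_\infty\ge1/k$, then $\log I'$ drops by more than $1/\log k$ on at most $\log^2k$ of them. For any single $n$, the average of $\chi(\Xi_n+a\Theta)$ over $\Theta$ is $O(1/a)$. These exceptional segments therefore contribute $o(1)$.

If $\tau$ lies in any other segment $(n,n+m]$, then $\Xi_\tau=\Xi_n+S'_\tau-S'_n+O(1/\log k)$. By (8) and Lemma 2(a), each of the $r$ segments satisfies

$$\mathbb E[\chi(\Xi_n+a\Theta+S'_\tau-S'_n);n<\tau\le n+m\mid\mathcal F_n]\le\frac1a\,\mathbb E[F(Y'_{n+1},\dots,Y'_{n+m})\mid\mathcal F_n].$$

Sum over the segments and integrate over $H\in\mathcal F_{n_1}$. On $\Omega$, the values of $F$ sum to at most $r\mathbb E_Q[F]+o(a)$ by regularity. On $H\setminus\Omega$, which has probability $o(1)$, they sum to $O(a)$. Since $r/a\to1/(Cm)$,

$$\mathbb E[\chi(\Xi_\tau+a\Theta);\Omega]\le(K-\kappa+\eta)P(\Omega)+o(1).$$

Substituting in (13) and letting $\eta\downarrow0$ proves (6). ∎

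*Remark 1.* If $\kappa$ is replaced by $0$, the bound $\psi\ge0$ replaces Step 4. The remaining estimates are uniform for $\gamma$ in compact subsets of $(0,\infty)$, and they are unaffected by moving $n_2$ by $O(\sqrt k)$. In Theorem 1, $\gamma$ enters only through the reference measure $Q$, and the code needs only finite mean length and energy.

## IV. The Decoding Time over the Gaussian Channel

The main result shows that the price (5) is exactly the least excess of a profile.

**Theorem 2.** *Fix $\gamma>0$ and $\bar\epsilon<1$. Let $M\to\infty$, and let $\epsilon=\epsilon_M$ satisfy $\exp(-k^{1/20})\le\epsilon\le\bar\epsilon$.*

*(a) For every sequence of $(l,M,\epsilon)$ codes with profile $\mu$, the limit inferior of the excess is at least $\Delta(\mu)$. Every sequence whose excess is bounded above has a subsequence with a profile.*

*(b) If $\mu$ is not of the form $\nu*\mathcal N(0,V)$ for any law $\nu$, then for every sequence with profile $\mu$, the limit inferior of the excess divided by $\sqrt k$ is positive.*

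*(c) If $\Delta(\mu)<\infty$, there is a sequence of $(l,M,\epsilon)$ codes with profile $\mu$ whose excess tends to $\Delta(\mu)$.*

*Proof of (a).* Let $\lambda_0=k+\log k+\kappa+o(1)$ be the root above one of $\lambda=k+\log\lambda+\kappa$. Take $\lambda=\max\{\lambda_0,1/\epsilon\}$. Then $\lambda\ge t$ and $t-\lambda\epsilon=\Psi+o(1)$. Since $P_e\le\epsilon$ and $\lambda>A$ for large $k$, (3) and (6) give

$$\frac{Cl-\Psi}{1-\epsilon}\ge\mathbb E[f\mid\mathcal C]-o(1).\tag{14}$$

The choice $f=0$ shows that the excess is at least $-o(1)$. It therefore suffices to treat a subsequence along which the excess has a finite limit $\Delta'$.

With sums over the main block, define the input and output energy deficits

$$\xi=\frac{\sum(\gamma-X_i^2)}{2(1+\gamma)\sqrt{\bar n}},\qquad \Upsilon=\frac{\sum(1+\gamma-Y_i^2)}{2(1+\gamma)\sqrt{\bar n}}.\tag{15}$$

Under $Q$, the law of $\Upsilon$ tends to $\mathcal N(0,\frac12)$. For bounded continuous $\phi$, take $f=\phi(\Upsilon)-\log\mathbb E_Q[e^{\phi(\Upsilon)}]$ in (14). This yields

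$$\limsup\mathbb E[\phi(\Upsilon)\mid\mathcal C]\le\Delta'+\log\int e^\phi\,d\mathcal N(0,\tfrac12).$$

Choosing $\phi$ large far from the origin and zero on a long central interval shows that the laws of $\Upsilon$ given $\mathcal C$ are tight. By the Donsker–Varadhan formula, every limit law $\pi$ satisfies

$$D\big(\pi\,\|\,\mathcal N(0,\tfrac12)\big)\le\Delta'.\tag{16}$$

We now relate $\Upsilon$ to the decoding time. Since $J\le Cl+\lambda\epsilon=t+O(1)$, Lemma 1 with $B=k^{1/5}$ shows that the outcome is regular with probability $1-o(1)$. In particular, $\mathcal C$ and $\{\tau>n_1\}$ differ by an event of vanishing probability.

On regular correct outcomes, $\|\mathbf u_W\|^2/\bar n\to\gamma$. By (7), the fluctuation of $S$ outside the main block is $o(\sqrt k)$. Let $\tilde g=\sum(Z_i^2-1)/\sqrt{2\bar n}$, again over the main block. Given $\mathcal C$, (2) implies

$$\tilde\tau=\xi-\frac{\sqrt\gamma}{1+\gamma}g+\frac{\alpha}{\sqrt2}\tilde g+o_P(1),\qquad \Upsilon=\xi-\frac{\sqrt\gamma}{1+\gamma}g-\frac{\tilde g}{\sqrt2(1+\gamma)}+o_P(1).\tag{17}$$

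By rotational invariance, $(g,\tilde g)$ is independent of $(U,W,\mathbf Y^{n_1})$, and it tends to a pair of independent standard normal variables. The two noise terms in (17) have limiting variances $V$ and $V'$. Hence $\xi$ is tight given $\mathcal C$. Along a subsequence on which its law tends to $\nu$, the profile is $\nu*\mathcal N(0,V)$ and $\pi=\nu*\mathcal N(0,V')$. By (16), $\nu$ has finite variance.

It remains to show that the mean $\bar\xi$ of $\nu$ is zero. Fix $\theta\in\mathbb R$ and define $\gamma'$ by $1+\gamma'=(1+\gamma)(1+2\theta/\sqrt{\bar n})$. With $\gamma'$ as the reference parameter, the right side of (3) becomes

$$l\Big[\tfrac12\log(1+\gamma')+\frac{\gamma-\gamma'}{2(1+\gamma')}\Big]=Cl+(1-\epsilon)\theta^2+o(1),$$

and $\Upsilon$ becomes $\Upsilon+\theta+o_P(1)$. Repeat the derivation of (16), using Remark 1. A law with mean $y$ has relative entropy at least $y^2$ from $\mathcal N(0,\frac12)$, so

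$$(\bar\xi+\theta)^2\le\Delta'+\theta^2+\frac{\kappa}{1-\bar\epsilon}.$$

This holds for every $\theta$, which forces $\bar\xi=0$. Inequality (16) now reads $\Delta(\mu)\le\Delta'$.

*Proof of (b).* Suppose that the excess is at most $o(\sqrt k)$ along a subsequence. Then $(J-k)^+=o(\sqrt k)$, so some $B=o(\sqrt k)$ in Lemma 1 makes the outcome regular with probability $1-o(1)$.

Choose $w$ with $\sqrt k\ll w\ll k/B$, and move the end of the main block to $\lfloor\bar n-w\rfloor$. Since the codes have a profile, given $\mathcal C$ the time $\tau$ lies in the next $2w$ symbols with probability $1-o(1)$. By (7), the fluctuation of $S$ outside the block is again $o(\sqrt k)$. The first relation in (17) therefore holds, with the same independence. Thus $\xi$ is tight, and $\mu=\nu*\mathcal N(0,V)$ for a limit law $\nu$ of $\xi$. This contradicts the hypothesis.

*Proof of (c).* Let $\nu_0=\mathcal N(0,\alpha^2/2)$. We first assume that $\epsilon\le1/k$, and that $h=d\nu/d\nu_0$ is continuous and lies between two positive constants. Fix $0<\eta<1$, take $\sigma,c,K$ from Lemma 2(b), and let $\beta=\mathbb E[\sum_{i\le\sigma}(X_i^2-\gamma)]$. Write $n=n_2$, and let the sums in (15) now run over $[1,n]$.

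*The codebook.* The $M$ codewords are independent and are specified by $U$. Draw the first $n$ symbols of each with density proportional to $h(\xi)$ relative to $\mathcal N(0,\gamma\mathbf I_n)$. Rescale them by a constant $\sqrt{\gamma'/\gamma}$, chosen so that $\mathbb E\|\mathbf X^n\|^2=n\gamma-\beta$. Since $\nu$ has mean zero, $\gamma'=\gamma+o(n^{-1/2})$, and the law of $\xi$ tends to $\nu$. Later symbols are i.i.d. $\mathcal N(0,\gamma)$.

Let $\jmath(\mathbf Y^n)$ be the log-density of the ensemble output law relative to $Q$. We claim that

$$\jmath=O_P(1),\qquad \mathbb E[\jmath]\to\Delta(\mu).\tag{18}$$

Changing the reference variance from $1+\gamma$ to $1+\gamma'$ changes $\jmath$ by a term that tends to zero in $L^1$. Relative to the new reference, the output density is $\mathbb E_0[h\mid\mathbf Y^n]/\mathbb E_0[h]$. Here $\mathbb E_0$ refers to i.i.d. $\mathcal N(0,\gamma')$ inputs, and $h$ is evaluated at the deficit before rescaling. This density lies between positive constants.

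Given $\mathbf Y^n$, such an input is Gaussian with mean proportional to $\mathbf Y^n$ and scalar covariance. By the central limit theorem for its squared norm, the law of the deficit given $\Upsilon=y$ tends to $\mathcal N(\alpha^2y,\alpha^2V')$, locally uniformly in $y$. This is the posterior of a $\nu_0$ variable observed in $\mathcal N(0,V')$ noise. The output density therefore tends to the density of $\nu*\mathcal N(0,V')$ relative to $\mathcal N(0,\frac12)$, and bounded convergence gives (18).

*The decoder.* For a codeword $\mathbf x$ and an output $\mathbf y$, let

$$\Pi=P\big(\|\mathbf X^n-\mathbf y^n\|\ge\|\mathbf x^n-\mathbf y^n\|\ \big|\ \mathbf Y^n=\mathbf y^n\big),$$

where the probability refers to the ensemble. This is the distance tail probability that appears in the stopping rule of [8]. For the transmitted codeword it is uniform on $[0,1]$. Set

$$b=k+T+\jmath+\log\max\{\Pi,\eta\},\qquad T=\log\frac1\epsilon+\log\mathbb E[e^{-\zeta_\sigma}]+\eta .$$

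For each codeword $j$, wait for the first $i\ge n$ at which $S_{j,i}$ exceeds that codeword's threshold $b$. Then run $\sigma$ on the subsequent symbols, with the overshoot in place of $R$. Call the resulting time $\tau_j$. The decoder stops at $\min_j\tau_j$ and outputs a minimizer. By symmetry we may assume $W=1$. Put $\tilde\zeta=S_{\tau_1}-b$.

*Length and energy.* Up to a bounded term, $S_n-\jmath$ is the information density of the i.i.d. $\mathcal N(0,\gamma')$ ensemble, and our ensemble has bounded density relative to that one. Hence $b-S_n=(C+o_P(1))k^{3/4}$, and a Chernoff bound gives $\mathbb E[((S_n-b)^+)^2]\to0$.

The overshoot therefore tends to $R$ in total variation and has a bounded second moment. Given $R=s$, the means of $|\zeta_\sigma|$, $e^{-\zeta_\sigma}$, $\sigma$, and $\sum_{i\le\sigma}X_i^2$ are $O(1+s)$ by Lemma 2(b). Their counterparts in the code thus have converging means.

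By Wald's identity and the choice of $\beta$, we get $\mathbb E[\sum_{i\le\tau_1}(X_i^2-\gamma)]\to0$. Also $\mathbb E[\log\max\{\Pi,\eta\}]=\eta-1$. By the identity in (3), the length and energy constraints both hold with

$$Cl=\mathbb E[S_{\tau_1}]+o(1)\le k+\log\frac1\epsilon-1+\kappa+\Delta(\mu)+3\eta+o(1).\tag{19}$$

*Error probability.* Let $\rho^+(\mathbf X,\mathbf Y)$ be the first $i\ge n$ with $S_i>k+T+\jmath+c$. Then $\tau_1\le\rho^+$, and $\rho^+$ does not use future inputs. The union bound gives $P_e\le M\,P(\tau_2\le\rho^+)$.

Let $\mathbf X^*$ be a conditionally independent copy of $\mathbf X$ given $\mathbf Y$, with information density $S_i^*$. For $i\ge n$, the law of $(\mathbf x_2,\mathbf Y^i)$ has density $e^{\jmath-S_i}$ relative to that of $(\mathbf X,\mathbf Y^i)$. Summing over the values of $\tau_2$ gives

$$P_e\le e^{-T}\,\mathbb E\Big[\frac{e^{-\tilde\zeta}}{\max\{\Pi,\eta\}};\ \rho^+(\mathbf X^*,\mathbf Y)\ge\tau_1\Big].\tag{20}$$

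The integrand is bounded, and $n<\tau_1\le n+2k^{3/4}$ with probability $1-o(1)$. In that case the event in (20) implies $S^*_{\tau_1-1}\le S_{\tau_1}+O(1)$. Within this window, the centered walk $S^*-S$ moves by $O_P(k^{3/8})$, and the largest step of $S$ is $O_P(\log k)$. Up to probability $o(1)$, the event therefore implies $S_n^*-S_n\le k^{2/5}$.

The law of $(\mathbf X^n,\mathbf X^{*n},\mathbf Y^n)$ has bounded density relative to its i.i.d. counterpart. The central limit theorem thus gives $P(0<S_n^*-S_n\le k^{2/5})\to0$. Finally, $P(S_n^*\le S_n\mid\mathbf X,\mathbf Y)=\Pi$. It follows that for large $k$,

$$P_e\le e^{-T}\big(\mathbb E[e^{-\zeta_\sigma}]+o(1)\big)<\epsilon .$$

*Profile.* On $\mathcal C$ we have $\tau=\tau_1$. Moreover, $C\tau_1-k=Cn-S_n+o_P(\sqrt k)$. The calculation in (17) shows that the profile is $\nu*\mathcal N(0,V)$.

*The remaining cases.* If $\epsilon>1/k$, use the code designed for error $1/k$ with probability $(1-\epsilon)/(1-1/k)$, and otherwise stop at time zero. The profile is unchanged. By (19), the excess is at most $\Delta(\mu)+3\eta+o(1)$.

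A general $\nu$ with zero mean and finite variance is a weak limit, with converging variances, of laws $(1-1/j)\nu_j+\nu_0/j$. Here each $\nu_j$ has zero mean and a continuous density of compact support, so these laws satisfy our assumption on $h$. After convolution with $\mathcal N(0,V')$, the densities are uniformly bounded and converge pointwise, and their second moments converge. Their differential entropies, and hence the prices, converge. A diagonal choice of $j\to\infty$ and $\eta\to0$, together with (a), completes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *The least average blocklength is $\Psi/C+o(1)$, and every sequence that attains it up to $o(1)$ has profile $\mathcal N(0,\alpha)$. In particular, for fixed $\epsilon\in(0,1)$,*
$$\log M^*=\frac{Cl}{1-\epsilon}-\log\frac{Cl}{1-\epsilon}-\kappa+o(1).$$
2. *Among profiles of variance $v\ge V$, the least price is attained by $\mathcal N(0,v)$ and equals*
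$$v-\alpha-\tfrac12\log\big(1+2(v-\alpha)\big).\tag{21}$$
*A profile of variance below $V$ requires an excess of order at least $\sqrt k$.*
3. *Fix $d\in\mathbb R$ and $0<p<1$. Under the deadline constraint $\limsup P(\tilde\tau>d\mid\mathcal C)\le p$, the least limiting excess is $\inf\{\Delta(\mu):\mu((d,\infty))\le p\}$.*

*Proof.* The price vanishes only for $\nu=\nu_0$, which gives $\mu=\mathcal N(0,\alpha)$. Applying Theorem 2 along subsequences proves the first claim. For the second, $\nu*\mathcal N(0,V')$ has variance $v-\alpha+\frac12$, and the Gaussian law maximizes entropy at a given variance. A law of variance below $V$ has no factor $\mathcal N(0,V)$. The third claim follows from parts (a) and (c), because profiles of finite price have no atoms. ∎

## V. Numerical Analysis

The price does not involve $\kappa$, so it can be evaluated without solving (4). The narrowest profile of finite price is $\mathcal N(0,V)$. By (17), it is the profile of any sequence with bounded excess whose codewords all have the same energy on the main block. By (21), its price is $-\frac12(\alpha^2+\log(1-\alpha^2))$. The table evaluates this limit formula.

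| $\gamma$ | Variance ratio $V/\alpha$ | Price $\Delta$ (nats) | $\Delta/C$ (channel uses) |
|---|---|---|---|
| 0 dB | 0.750 | 0.019 | 0.054 |
| 10 dB | 0.545 | 0.462 | 0.386 |
| 20 dB | 0.505 | 1.473 | 0.638 |

Equal-energy codes are thus strictly suboptimal in average blocklength, although they are second-order optimal for fixed-length coding under a per-codeword power constraint [1]. Their disadvantage is small. At 20 dB, less than one extra channel use nearly halves the limiting variance of the decoding time. Any further fixed reduction costs at least order $\sqrt k$ channel uses.

## VI. Conclusions

For the Gaussian channel with an expected-energy constraint and $\exp(-k^{1/20})\le\epsilon\le\bar\epsilon<1$, we have found all limit distributions of the decoding time that have a bounded cost, and the exact cost of each. At this level, a code can shape its latency only through the distribution of its codeword energies. It pays the relative entropy by which this choice distorts the output energy.

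We have not determined the coefficient of $\sqrt k$ in Theorem 2(b) or a closed form for $\kappa$, and the exponent $1/20$ has not been optimized. It would also be useful to know how the price changes when the stop signal is noisy or delayed.

## Appendix A: Proof of Lemma 1

A change of measure gives $\mathbb E[e^{-N}]\le1+M\,Q(\hat W=W,\tau<\infty)\le2$. Hence $\mathbb E[N^-]\le2$ and $\mathbb E[(N^-)^2]\le4$. Also $J=\mathbb E[N]+k+(\lambda-k)P_e$, so $\mathbb E[N]\le J-k$. By Fano's inequality,

$$\mathbb E[\log L_\tau]=\mathbb E[S_\tau]-k+H(W\mid U,\mathbf Y^\tau)\le\mathbb E[N]+\log2 .$$

The process $1/L_n$ is a positive martingale of $\sigma(U,\mathbf Y^n)$ under $P$, so $\mathbb E[(\log L_\tau)^-]\le1$. Markov's inequality now bounds $P(|N|>B)$ and $P(L_\tau>e^{B/2})$ by $O((1+(J-k)^+)/B)$. Given that $L_n$ exceeds $e^B$ at some $n\le\tau$, the same martingale shows that $L_\tau\le e^{B/2}$ has probability at most $e^{-B/2}$. Since $g$ is standard normal, condition 1 follows.

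Let $n_3=\lceil2\bar n\rceil$. A chi-squared variable with $j$ degrees of freedom differs from $j$ by more than $2\sqrt{jx}+2x$ with probability at most $2e^{-x}$ [14]. Apply this with $x=2B$, apply Hoeffding's inequality to $F$, and take a union bound over intervals in $[1,n_3]$. The noise condition fails there with $P$-probability $O(k^2e^{-2B})$. The output conditions fail there with $Q$-probability $O(k^2e^{-2B})$.

For every event $E$ determined by $(U,\mathbf Y^\tau)$, we have $P(E,L_\tau\le e^B)\le e^BQ(E)$. Conditions 2 and 3 therefore hold up to time $\min\{\tau,n_3\}$, apart from a further probability $O(k^2e^{-B})$.

If these conditions held with $\tau\ge n_3$, then (2) would give $S_{n_3}\ge2k-O(k^{3/4})$. This contradicts $S_{n_3}\le k+\log L_{n_3}\le k+B$. Hence they hold up to time $\tau$. ∎

## Appendix B: Proof of Lemma 2

Minimizing over $c$ shows that

$$\mathbb E[\psi(\zeta_\sigma-c)]\ge\mathbb E[\zeta_\sigma]+\log\mathbb E[e^{-\zeta_\sigma}],\tag{22}$$

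with equality at $c=-\log\mathbb E[e^{-\zeta_\sigma}]$. This value of $c$ is non-negative, because $e^{-\zeta_n}$ is a positive martingale given $R$ and the inputs.

Fix $c\ge0$ and a stopping time $\sigma$, which may be infinite. Let $\Sigma=\min\{\psi(\zeta_\sigma-c),K\}$, with $\Sigma=K$ when $\sigma=\infty$. Define $\sigma'=\sigma$ if $\sigma<\rho_c$ and $\Sigma<K$, and $\sigma'=\rho_c$ otherwise. Then $\sigma'$ is a stopping time, $\sigma'\le\rho_c$, and $\zeta_{\sigma'}\ge c-K-1$. We claim that

$$\mathbb E[\psi(\zeta_{\sigma'}-c)]\le\mathbb E[\Sigma]+\eta_K,\qquad \eta_K=\mathbb E[\psi(R);\psi(R)>K-1].\tag{23}$$

The overshoot $R'=\zeta_{\rho_c}-c$ has the law of $R$. Outcomes with $\sigma'=\rho_c$ and $\psi(R')>K-1$ contribute at most $\eta_K$ to the left side. On the other outcomes with $\sigma<\rho_c$, we have $\psi(\zeta_{\sigma'}-c)\le\Sigma$. On $\{\sigma\ge\rho_c,\ \psi(R')\le K-1\}$, convexity of $\psi$ and $0\le\psi'(R')\le1$ give

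$$\Sigma\ge\psi(R')+\psi'(R')\big(1-e^{-(\zeta_\sigma-\zeta_{\rho_c})}1_{\{\sigma<\infty\}}\big).$$

The last factor has non-negative conditional mean at time $\rho_c$. This proves (23).

Since $\eta_K\to0$ as $K\to\infty$, part (b) follows by applying (22) and (23) to a nearly optimal rule in (4), with its minimizing $c$.

For part (a), (22) and (23) show that every $\sigma$ and every $c\ge0$ satisfy

$$\mathbb E[\chi(\zeta_\sigma-c);\sigma<\infty]\le K-\kappa+\eta_K.\tag{24}$$

Let $v(s,\mathbf x)$ be the integrand in (8). By backward induction, the supremum is attained by a rule that is measurable in $(s,\mathbf x)$. For i.i.d. $\mathcal N(0,\gamma)$ inputs, translation invariance gives

$$\mathbb E[\Phi(\mathbf X^m)]=\int_{\mathbb R}\mathbb E[v(R-c,\mathbf X^m)]\,dc .$$

On $[0,Cm]$ the integrand is bounded by (24). Elsewhere it is at most $K$ times the probability that $|\zeta_n-c|\le K+1$ for some $n\le m$. That part of the integral is at most $2K(K+1+\mathbb E[\max_{n\le m}|\zeta_n-Cn|])=O(\sqrt m)$. Choosing first $K$ and then $m$ large, we obtain

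$$\mathbb E[\Phi(\mathbf X^m)]\le Cm(K-\kappa+\eta/2).$$

The function $\Phi$ is bounded by $m\int\chi$. It is continuous because $\int|\chi(s+y)-\chi(s+y')|\,ds\le2K|y-y'|$. Choose a continuous $\tilde\Phi\ge\Phi$ that is constant outside a ball and has almost the same Gaussian mean.

After subtracting that constant, approximate $\tilde\Phi$ uniformly by its convolution with a Fejér kernel. The approximation has a continuous Fourier transform of compact support. Dividing this transform by that of $\mathcal N(0,\mathbf I_m)$ represents the approximation as $\mathbb E[F_0(\mathbf x+\mathbf Z^m)]$ with $F_0$ bounded. Adding the constant and the approximation error to $F_0$ gives the required $F$. ∎
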